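\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of the decrease guarantee for\\
sparse-plus-low-rank matrix embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dense matrix can be compressed greedily by removing, at each step, either a
batch of its largest entries or a batch of its leading singular triplets.
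Tefagh, Jhanwar, and Zarepisheh proved that if $A=S+L$, with $S$ sparse, $L$ of
low rank, and little of $L$ on the support of $S$, then one of these two steps
removes an explicit fraction of $\fro{A}^2$. We give a direct proof that
consists of one chain of three inequalities: Pythagoras in the plane spanned by
$S$ and $L$, Cauchy--Schwarz, and a comparison of averages. It has no case
distinction and no argument by contradiction. It also needs a weaker hypothesis
and gives a strictly larger fraction, which an explicit family of matrices
attains.
\end{abstract}

\noindent\textbf{Keywords.} sparse plus low-rank, matrix embedding, greedy
approximation, incoherence

\section{Introduction}\label{sec:intro}

Writing a matrix $A\in\R^{m\times n}$ as a sparse matrix plus a low-rank matrix
can make it much cheaper to store and to apply. Motivated by the dose-influence
matrices of radiotherapy planning, Tefagh, Jhanwar, and Zarepisheh~\cite{TJZ}
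introduced R-Trust and its variants, which build such approximations one step at
a time. For an integer batch size $k\geq1$, a step may store $k(m+n)$ new
numbers. These pay for either the $k(m+n)$ entries of largest magnitude or the
$k$ leading singular triplets. The better choice lowers the squared Frobenius
norm by
\[
  \Delta_k(A):=\max\Big\{\fro{\cP_{k(m+n)}(A)}^2,\
  \sum_{i=1}^k\sigma_i(A)^2\Big\}.
\]
Here $\sigma_1(A)\geq\sigma_2(A)\geq\cdots$ are the singular values, and
$\cP_j(A)$ keeps $j$ entries of largest magnitude and sets the rest to zero. For
a set $\Omega$ of positions, $\cP_\Omega(A)$ likewise keeps only the entries in
$\Omega$. We write $\ip{B}{C}=\operatorname{Tr}(B^TC)$.

To a pair of nonzero matrices $S,L\in\R^{m\times n}$ we attach the quantities
\begin{equation}\label{eq:notation}
  \Omega=\operatorname{supp}(S),\qquad
  s=\frac{\operatorname{card}(\Omega)}{m+n},\qquad
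  \rho=\operatorname{rank}(L),\qquad
  \beta=\frac{\fro{\cP_\Omega(L)}^2}{\fro{L}^2}.
\end{equation}
Thus the pair takes $(s+\rho)(m+n)$ stored values, and $\beta$ measures the
overlap of its two members. The main theorem in the analysis of~\cite{TJZ},
where $s$ is written $\nu/(m+n)$, is the following.

\begin{theorem}[{\cite[Section~4.4]{TJZ}}]\label{thm:TJZ}
Suppose that $A=S+L$, that $1\leq k\leq\min\{s,\rho\}$, and that $\beta<k/\rho$.
Then
\[
  \Delta_k(A)\geq\frac{k}{\alpha^*}\,\fro{A}^2,
  \qquad\text{where}\qquad
  \alpha^*=s\Bigg[1+(1-\beta)
  \Bigg(\frac{1+\sqrt{k/s}}{\sqrt{k/\rho}-\sqrt{\beta}}\Bigg)^{\!2}\,\Bigg].
\]
\end{theorem}

\noindent\textbf{Contributions.} This note adds two things.
\begin{itemize}[leftmargin=1.5em]
\item \emph{A simpler proof.} We obtain Theorem~\ref{thm:TJZ}, over its whole
range of parameters, from the single chain~\eqref{eq:chain}. Nothing is assumed
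beyond Pythagoras, Cauchy--Schwarz, and the spectral theorem.
\item \emph{A stronger statement.} The same chain replaces $\alpha^*$ by the
smaller number $(s+\rho)/(1-\sqrt\beta)$, and it requires only $\beta<1$.
\end{itemize}

Section~\ref{sec:background} describes the original argument and the sources of
our tools. Section~\ref{sec:analysis} gives the proof, followed by an example of
equality and an extension to noisy matrices. Section~\ref{sec:conclusion}
concludes.

\section{Background and related methods}\label{sec:background}

Three lines of work bear on the proof. They are cited for credit only, since
every fact we need is proved in Section~\ref{sec:analysis}.

\medskip\noindent\textbf{The original argument.}
The only earlier proof of Theorem~\ref{thm:TJZ} that we know is the one
in~\cite{TJZ}. It sets two thresholds depending on $\alpha^*$, one for the norm
of $A$ on $\Omega$ and one for its norm on the $k$ leading right singular
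vectors of $L$, and shows that reaching either suffices. If neither is reached,
triangle inequalities give one relation between $\fro{A}$ and $\fro{L}$, and the
entries outside $\Omega$ give another. Eliminating the two norms yields a
contradiction. Because $L$ is cut down to $k$ directions first, the overlap
$\sqrt\beta$ has to compete with $\sqrt{k/\rho}$. This is the origin of both the
hypothesis $\beta<k/\rho$ and the denominator in $\alpha^*$. We handle the
overlap while $S$ and $L$ are still whole, and bring in $k$ last. From the
original proof we keep the use of averaging and of Ky Fan's maximum
principle~\cite{Fan}; both appear in Lemma~\ref{lem:average}.

\medskip\noindent\textbf{Greedy approximation.}
A standard way to find a good greedy step is to pair the target with the terms
of its own expansion; see DeVore and Temlyakov~\cite{DT}. Das and Kempe bound the
variance explained by a set of predictors by the sum of their individual
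contributions, divided by the least eigenvalue of their correlation
matrix~\cite[Lemma~3.3]{DK}. Our Lemma~\ref{lem:plane} is the case of two
predictors and is not new. Khanna et al.~\cite{KEDN} apply related ideas to
greedy low-rank optimization. Our observation is that the two-predictor case,
applied to $S$ and $L$ themselves, is enough for Theorem~\ref{thm:TJZ}.

\medskip\noindent\textbf{Incoherence.}
Conditions that keep a sparse and a low-rank matrix apart go back to the
recovery theory of~\cite{CLMW,CSPW}. Closest to our use is the work of Tanner and
Vary~\cite[Lemma~1.1]{TV}. They bound the cosine of the angle between $S$ and
$L$ when the singular vectors of $L$ are incoherent, and deduce bounds on
$\fro{S}$ and $\fro{L}$ in terms of $\fro{S+L}$. We use the same angle and bound
its cosine by $\sqrt\beta$.

\section{Analysis of one step}\label{sec:analysis}

\subsection{Proof of the guarantee}

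We begin with a fact of plane geometry: a vector cannot be nearly orthogonal to
two well-separated directions at once.

\begin{lemma}[two directions]\label{lem:plane}
Let $\fro{X}=\fro{Y}=1$ and $|\ip{X}{Y}|\leq\mu<1$. Every $A$ in the span of $X$
and $Y$ satisfies
\[
  (1-\mu)\fro{A}^2\leq\ip{A}{X}^2+\ip{A}{Y}^2.
\]
\end{lemma}

\begin{proof}
The matrices $X+Y$ and $X-Y$ form an orthogonal basis of the span, and their
squared norms are $2\pm2\ip{X}{Y}\geq2(1-\mu)$. By Pythagoras,
\[
  \fro{A}^2=\frac{\ip{A}{X+Y}^2}{\fro{X+Y}^2}+\frac{\ip{A}{X-Y}^2}{\fro{X-Y}^2}
  \leq\frac{2\ip{A}{X}^2+2\ip{A}{Y}^2}{2(1-\mu)}.\qedhere
\]
\end{proof}

Next we note that the largest terms of a list have at least the average size.

\begin{lemma}[averaging]\label{lem:average}
Let $\Omega$ be a set of $s(m+n)$ positions, let $V\in\R^{n\times\rho}$ have
orthonormal columns, and let $1\leq k\leq\min\{s,\rho\}$. Every
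$A\in\R^{m\times n}$ satisfies
\[
  \fro{\cP_\Omega(A)}^2\leq\frac{s}{k}\,\Delta_k(A)
  \qquad\text{and}\qquad
  \fro{AV}^2\leq\frac{\rho}{k}\,\Delta_k(A).
\]
\end{lemma}

\begin{proof}
The mean of the $s(m+n)$ squared entries in $\Omega$ is at most the mean of the
$k(m+n)$ largest squared entries of $A$, which gives the first bound. For the
second, let $z_1,\dots,z_n$ be orthonormal eigenvectors of $A^TA$ with
eigenvalues $\sigma_1^2\geq\dots\geq\sigma_n^2$. The weights $\|V^Tz_i\|_2^2$ lie
in $[0,1]$ and sum to $\rho$, so
\[
  \fro{AV}^2=\sum_{i=1}^n\sigma_i^2\,\|V^Tz_i\|_2^2
  \leq\sum_{i=1}^{\rho}\sigma_i^2
  \leq\frac{\rho}{k}\sum_{i=1}^k\sigma_i^2.\qedhere
\]
\end{proof}

Cauchy--Schwarz joins the two lemmas.

\begin{theorem}[one-step decrease]\label{thm:main}
Suppose that $A=S+L$, that $1\leq k\leq\min\{s,\rho\}$, and that $\beta<1$, in
the notation~\eqref{eq:notation}. Then
\begin{equation}\label{eq:main}
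  \Delta_k(A)\geq\big(1-\sqrt\beta\big)\,\frac{k}{s+\rho}\,\fro{A}^2.
\end{equation}
\end{theorem}

\begin{proof}
Put $X=S/\fro{S}$ and $Y=L/\fro{L}$, and let the columns of
$V\in\R^{n\times\rho}$ be an orthonormal basis of the row space of $L$. Since $X$
is supported on $\Omega$ and $Y=YVV^T$, Cauchy--Schwarz gives
\begin{gather*}
  |\ip{X}{Y}|\leq\fro{\cP_\Omega(Y)}=\sqrt\beta,\qquad
  |\ip{A}{X}|\leq\fro{\cP_\Omega(A)},\\
  |\ip{A}{Y}|=|\ip{AV}{YV}|\leq\fro{AV}.
\end{gather*}
Hence, by Lemmas~\ref{lem:plane} and~\ref{lem:average},
\begin{equation}\label{eq:chain}
  \big(1-\sqrt\beta\big)\fro{A}^2
  \leq\ip{A}{X}^2+\ip{A}{Y}^2
  \leq\fro{\cP_\Omega(A)}^2+\fro{AV}^2
  \leq\frac{s+\rho}{k}\,\Delta_k(A),
\end{equation}
which is~\eqref{eq:main}.
\end{proof}

To recover the original statement we only have to compare constants.

\begin{proof}[Proof of Theorem~\ref{thm:TJZ}]
Since $\beta<k/\rho\leq1$, Theorem~\ref{thm:main} applies, and
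$0<\sqrt{k/\rho}-\sqrt\beta\leq\sqrt{k/\rho}\,(1-\sqrt\beta)$. Therefore
\[
  \alpha^*>\frac{(1-\beta)(s+k)}{(k/\rho)(1-\sqrt\beta)^2}
  =\frac{1+\sqrt\beta}{1-\sqrt\beta}\Big(\frac{\rho}{k}\,s+\rho\Big)
  \geq\frac{s+\rho}{1-\sqrt\beta},
\]
so the fraction in~\eqref{eq:main} exceeds $k/\alpha^*$.
\end{proof}

\subsection{Tightness and noise}

The proof is now complete, and the rest of this section records what else it
gives. The factor $k/(s+\rho)$ in~\eqref{eq:main} is the cost of one step divided
by the cost of the pair $(S,L)$. So one step earns at least its proportional
share of $\fro{A}^2$, discounted by $1-\sqrt\beta$. The gain over
Theorem~\ref{thm:TJZ} can be arbitrarily large. For $k=1$, $\beta=0$, and
$s=\rho$, the fraction $k/\alpha^*$ is less than $1/\rho^2$,
whereas~\eqref{eq:main} gives $1/(2\rho)$. The following example shows that the
new bound, including its discount, can hold with equality.

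\begin{example}[equality]\label{ex:tight}
Fix integers $1\leq k\leq\rho$ and $N\geq8\rho$, and put $m=n=\rho N$ and
$b=\sqrt{2\rho/N}\leq1/2$. Let $J$ be the $N\times N$ all-ones matrix, and let $G$
be a sum of $2\rho$ distinct $N\times N$ cyclic shift matrices. Set
\[
  L=I_\rho\otimes J,\qquad S=-b^{-1}I_\rho\otimes G,\qquad A=S+L.
\]
Then $L$ has rank $\rho$, $s=\rho$, and $\beta=b^2$. Also
$\fro{S}^2=\fro{L}^2=\rho N^2$ and $\ip{S}{L}=-b\rho N^2$, so
$\fro{A}^2=2\rho N^2(1-b)$.

The entries of $A$ on $\Omega$ have magnitude $1/b-1\geq1$, and the others are
$0$ or $1$. Hence
\[
  \fro{\cP_{2kn}(A)}^2=2kn\,(1/b-1)^2=kN^2(1-b)^2.
\]
The block $J-G/b$ multiplies the all-ones vector by $N-2\rho/b=N(1-b)$. It
preserves the orthogonal complement of that vector and acts there as $-G/b$, with
norm at most $2\rho/b=Nb\leq N(1-b)$. Thus $\sigma_1(A)=N(1-b)$, and
\[
  \Delta_k(A)=kN^2(1-b)^2=\big(1-\sqrt\beta\big)\,\frac{k}{s+\rho}\,\fro{A}^2.
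\]
When $N>2\rho^2/k$, these matrices also satisfy the hypothesis $\beta<k/\rho$ of
Theorem~\ref{thm:TJZ}.
\end{example}

\begin{remark}[inexact decompositions]\label{rem:noise}
Let $S$, $L$, and $k$ be as in Theorem~\ref{thm:main}, but let $A=S+L+E$ with $E$
arbitrary. The orthogonal projection $A'$ of $A$ onto the span of $S$ and $L$ has
the same inner products with $X$ and $Y$ as $A$ does, and
$\fro{A'}^2=\fro{A}^2-\fro{A-A'}^2\geq\fro{A}^2-\fro{E}^2$. Applying
Lemma~\ref{lem:plane} to $A'$ in the first link of~\eqref{eq:chain}, and leaving
the other two links unchanged, gives
\[
  \Delta_k(A)\geq\big(1-\sqrt\beta\big)\,\frac{k}{s+\rho}\,
  \big(\fro{A}^2-\fro{E}^2\big).
\]
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The decrease guarantee of~\cite{TJZ} reduces to a statement about the plane
spanned by the two components. The overlap $\beta$ controls the angle between
them, and the sparsity and the rank enter only through averaging. Keeping these
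roles apart shortens the proof and leads to a bound that can be attained.

Like the original theorem, ours concerns a single step. After that step the
residual need not have a decomposition with the same $s$, $\rho$, and $\beta$, so
the bound cannot simply be iterated. It would be interesting to control these
parameters along a full run of R-Trust.

\end{document}
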